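# Precision against Robustness for One Hidden Layer of Piecewise Polynomial Neurons: The Exact Exponents in Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We ask how many hidden neurons are needed to approximate a Hölder function and its derivatives uniformly on a cube, when small changes in the function may be amplified by a factor of at most Λ. The network has one hidden layer and a piecewise polynomial activation. All its weights may depend on the function. We prove a lower bound and give a nonlinear construction, in every dimension p ≥ 2. For p = 2 their exponents agree for every Λ above a fixed constant. For instance, n ReLU neurons with Λ of order n^λ approximate Lipschitz functions of two variables with optimal error n^(−min{1/2, (2+λ)/5}+o(1)). Below the saturation smoothness, amplification of order √n suffices for the best possible exponent in every dimension, and n^(1/p−o(1)) is necessary. A gap remains for p ≥ 3.*

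**Keywords**—Feedforward neural networks, Simultaneous approximation, Robustness, Lower bounds, Bell-shaped functions, Radon transform, Zonotopes.

## 1. INTRODUCTION

Cardaliaguet and Euvrard (1992) gave formulas that build a network directly from examples of a function. The formulas resist noise, and some of them also approximate the derivative. The authors observed, in their Section 4.1, that flattening the bell-shaped functions trades precision for robustness. They also found several variables difficult for Σ-networks, which have no product units. We ask whether such a trade is forced on *every* way of building a Σ-network with one hidden layer, and at what rate of exchange.

Much is known about precision alone. Take $n$ neurons with activation $t_+^k$, and functions of $p$ variables with smoothness $s\le (p+2k+1)/2$. In the $L^2$ norm, a fixed hidden layer gives the error $n^{-s/p}$ (Petrushev, 1998; Liu, Mao, & Xu, 2025). The same rate holds in the uniform norm, where it is optimal up to logarithms (Yang & Zhou, 2023; Mao, Siegel, & Xu, 2024). The uniform results rest on discrepancy theory (Siegel, 2023). They select a network for each function separately, and do not say how it changes with the function.

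Less is known about robustness. Kainen, Kůrková, and Vogt (1999) showed that *best* approximation by networks can fail to be continuous, which says nothing about rates. Cohen, DeVore, Petrova, and Wojtaszczyk (2022) proposed the Lipschitz constant of a method as the measure of its stability, and we adopt this measure. Their lower bounds come from entropy, and give only the order $n^{-s/p}$ here.

In this paper we show that robustness costs a power of $n$, and we determine that power in two variables. The lower bound allows the hidden weights to move, so it applies to training algorithms as well as to formulas. The construction shows that the best exponent can be reached by a Lipschitz method. The proofs are in the appendix.

## 2. METHODS AND THEIR SENSITIVITY

### 2.1. Activations

DEFINITION. *A function $S:\mathbf R\to\mathbf R$ is a spline activation of degree $k$ if it consists of finitely many polynomial pieces of degree at most $k$, and the coefficient of $t^k$ is not the same on all pieces.*

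Examples.

1. The Heaviside function and the indicator of $[-1,1]$ have degree 0.
2. The ReLU and the piecewise linear squashing function have degree 1.
3. The bell-shaped function $(1-t^2)_+^{2j}$ of Cardaliaguet and Euvrard has degree $4j$.

A network with $n$ neurons is a function $\sum_{i\le n}c_iS(w_i\cdot x+b_i)$. No bound is placed on the weights.

### 2.2. Error and Sensitivity

Throughout, we fix a spline activation of degree $k$, a cube $K\subset\mathbf R^p$ with $p\ge2$, an integer $0\le m\le k$, and a real number $s>m$. We put
$$r=k+1-m,\qquad \|g\|_m=\max_{|\alpha|\le m}\ \operatorname*{ess\,sup}_K|\partial^\alpha g|.$$
Derivatives of a network are taken away from its break hyperplanes. Let $U$ be the unit ball of the Hölder space $C^s(\mathbf R^p)$. For integer $s$, the derivatives of order $s-1$ are required to be Lipschitz.

DEFINITION. *A method with $n$ neurons is any map $A$ from $U$ to the networks with at most $n$ neurons. Its error is $\sup_{f\in U}\|Af-f\|_m$. Its sensitivity is the least $\Lambda$ such that*
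$$\|Af-Af'\|_m\le\Lambda\,\|f-f'\|_{C^m(\mathbf R^p)}\qquad(f,f'\in U).$$

Sensitivity concerns arbitrary small perturbations. It differs from the independent random noise in Theorems 3 and 4 of Cardaliaguet and Euvrard, although their formula with bell-shaped functions has bounded sensitivity too.

For an error $\varepsilon\in(0,1)$, we always write
$$N=\varepsilon^{-1/(s-m)}.$$
This is the number of grid points per axis needed to resolve a function of $U$.

## 3. THE COST OF ROBUSTNESS

THEOREM 1. *For every $\delta>0$ there is $c>0$ with the following property. If a method with $n$ neurons has error at most $\varepsilon$ and sensitivity at most $\Lambda$, where $\Lambda\geq1$, then*
$$n\ \ge\ c\,\max\Big\{\varepsilon^{\delta}N^p,\ \ \varepsilon^{\delta}N^p\Big(\frac N\Lambda\Big)^{1/r},\ \ \varepsilon^{-1/r}\Big\}.$$
*The first and third bounds hold with no assumption on the sensitivity.*

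The middle term is the cost of robustness. It arises because a break in a network extends along a whole hyperplane. A change made in one part of a thin slab must therefore leave a trace in a distant part of that slab. Many slabs pass through each point, and their traces add up.

Note. Some restriction on the activation is necessary. For smooth activations, Mhaskar (1996) obtained the rate $n^{-s/p}$ with linear formulas.

## 4. A NONLINEAR CONSTRUCTION

THEOREM 2. *There is a constant $\Lambda_0$ with the following property. For every $\delta>0$ there is $C$ such that, for all $\varepsilon\in(0,1)$ and $\Lambda\ge\Lambda_0$, some method has error at most $\varepsilon$, sensitivity at most $\Lambda$, and*
$$n\ \le\ C\varepsilon^{-\delta}\max\Big\{N^p,\ \ N^p\Big(\frac{N^{p/2}}\Lambda\Big)^{1/r},\ \ \varepsilon^{-1/r}\Big\}$$
*neurons. It uses only the values of $f$ at $CN^p$ fixed points.*

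We expand $f$ in bell-shaped ridge functions and split each coefficient by soft thresholding. Large coefficients are rare, so they can be given neurons of their own. The clipped coefficients are all handled by one fixed set of neurons. Averaging over Gaussian perturbations makes this second part Lipschitz without adding any neuron.

Note. No example of a derivative is needed. However, the method is not a closed formula, and we make no claim about its running time.

## 5. THE TRADE-OFF

### 5.1. The Case of Two Variables

For $p=2$, the bounds of Theorems 1 and 2 agree up to arbitrarily small powers of $\varepsilon$.

THEOREM 3. *Let $p=2$ and fix $\lambda\ge0$. The infimum of the errors of methods with $n$ neurons and sensitivity at most $\Lambda_0n^\lambda$ is $n^{-\gamma+o(1)}$, where*
$$\gamma=\min\Big\{\frac{s-m}2,\ \ \frac{(s-m)(r+\lambda)}{2r+1},\ \ r\Big\}.$$

For ReLU neurons and Lipschitz functions, $\gamma$ rises linearly from $2/5$ at $\lambda=0$ to $1/2$ at $\lambda=1/2$. For ReLU neurons and a function with Lipschitz gradient, approximated together with that gradient, it rises from $1/3$ to $1/2$.

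### 5.2. The Case of Any Dimension

THEOREM 4. *Let $p\ge2$ and $s-m\le pr$. The best error with $n$ neurons is $n^{-(s-m)/p+o(1)}$. Methods of sensitivity at most $\Lambda_0\sqrt n$ attain this rate. Every sequence of methods attaining it has sensitivity at least $n^{1/p-o(1)}$.*

In two variables, the critical sensitivity is thus $n^{1/2+o(1)}$, whatever the spline activation.

## 6. CONCLUSION

For one hidden layer of spline neurons, the exchange between precision and robustness is unavoidable, and in two variables its exponents are now known. For $p\ge3$ we have only placed the critical sensitivity between $n^{1/p-o(1)}$ and $n^{1/2+o(1)}$. Its value remains open.

## APPENDIX

We write $x=(v,u)\in\mathbf R^{p-1}\times\mathbf R$, and $B_R$ for the ball of radius $R$ about 0. Constants may depend on $p,S,m,s,K$ and on the auxiliary numbers $\delta\in(0,1)$ and $M$. By adjusting them we may take $\varepsilon$ small. After translation and scaling, we assume $K\supset B_{10}$ for Theorem 1 and $K\subset B_1$ for Theorem 2.

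### A.1. The Lower Bound

Let $\mathcal G_n$ consist of the functions
$$g=q_0+\sum_{j\le n}q_j\operatorname{sgn}\ell_j,$$
where the $q_j$ are polynomials of degree less than $r$ and the $\ell_j$ are nonconstant affine functions. We call $\{\ell_j=0\}$ the hyperplanes of $g$. The derivative $\partial_u^m$ of a network with $n$ neurons belongs to $\mathcal G_{Cn}$.

For a Schwartz function $\psi$, put
$$F_\psi(\ell)=\frac1{(r-1)!}\int_{\ell>0}\psi\,\ell^{r-1}.$$
This is a smooth function of the nonconstant affine function $\ell$, positively homogeneous of degree $r-1$. Multiplication identifies symmetric $i$-tensors of affine functions with polynomials of degree at most $i$. With this identification,
$$D^{r-1}F_\psi(\ell)[q]=\int_{\ell>0}\psi q .$$

The first lemma controls cancellation between nearby hyperplanes. It is what allows unbounded weights.

LEMMA 1. *Let $g\in\mathcal G_n$, and let $\psi\in C_c^\infty(B_4)$ be orthogonal to the polynomials of degree less than $r$. Let $\Psi$ be smooth and positively homogeneous of degree $r-1$ on the nonzero affine functions. Suppose that $\Psi(\ell)=0$ when $\ell$ has no zero in $\overline B_4$, and that $\Psi=F_\psi$ near each $\pm\ell_j$. Then*
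$$\Big|\int g\psi\Big|\le Cn^{2(r+p)}\,\|\Psi\|_{C^r}\,\|g\|_{L^1(K)},$$
*where the norm of $\Psi$ is taken on the unit sphere.*

*Proof.* Merge equal hyperplanes. Then $\int g\psi$ equals
$$\nu(\Psi)=\sum_j\big(D^{r-1}\Psi(\ell_j)-D^{r-1}\Psi(-\ell_j)\big)[q_j].$$
We bound this linear functional. By a fixed partition of unity and a rotation, we may suppose that $\Psi$ is supported on positive multiples of functions $u-a\cdot v-b$ with $|a|\le1$ and $|b|\le6$.

Add the two hyperplanes $u=\pm8$ to the list. The vertical hyperplanes, and the pairwise intersections of the others, project onto $O(n^2)$ hyperplanes in the space of $v$. By comparing volumes, we find a ball $B\subset\{|v|<1\}$ of radius $\eta\ge cn^{-2}$ that avoids them all.

The hyperplanes meeting $B\times[-8,8]$ are then ordered graphs $-8=h_0<h_1<\dots<h_{I+1}=8$ over $B$. They include all those that contribute to $\nu(\Psi)$. Renumber and orient them so that $\ell_i=u-h_i(v)$. Let $P_i$ be the polynomial equal to $g$ between $h_i$ and $h_{i+1}$, so that $2q_i=P_i-P_{i-1}$. Since $\Psi$ vanishes near $\ell_0$ and $\ell_{I+1}$, summation by parts gives
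$$2\nu(\Psi)=\sum_{i=0}^I\int_0^1D^r\Psi(u-h_i^\theta)\big[(h_{i+1}-h_i)P_i\big]\,d\theta,\qquad h_i^\theta=(1-\theta)h_i+\theta h_{i+1}.$$

The function $D^{r-1}\Psi$ is homogeneous of degree 0, so $D^r\Psi(\ell)[\ell q]=0$. Hence $D^r\Psi(u-h)[P]$ depends only on the polynomial $P(v,h(v))$. Equivalence of norms on polynomials, rescaled to $B$, bounds it by
$$C\eta^{-r-p}\,\|\Psi\|_{C^r}\int_B|P(v,h(v))|\,dv .$$
After integration in $\theta$, the $i$-th term is at most $C\eta^{-r-p}\|\Psi\|_{C^r}$ times the integral of $|g|$ between $h_i$ and $h_{i+1}$ over $B$. These regions are disjoint and lie in $K$. ∎

Fix nonzero real functions $\chi\in C_c^\infty(\{|v|<1/8\})$ and $h$, with $\hat h\in C_c^\infty(\{1<|\tau|<2\})$. For small $\rho>0$ and $|a|,|b|\le1$, define
$$\psi_{ab}(x)=\chi(v)\,h\Big(\frac{u-a\cdot v-b}\rho\Big),\qquad w_{ab}(x)=\Big(1+\frac{|u-a\cdot v-b|}\rho\Big)^{-3}.$$
Put $K'=K\cap\{|v|\ge1/4\}$. A hyperplane is *near* $(a,b)$ if it is a graph $u=a'\cdot v+b'$ with $|(a',b')-(a,b)|<\rho^{1-\delta}$.

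LEMMA 2. *Let $g\in\mathcal G_n$ with $n\le\rho^{-p-2}$, and suppose that $Q\ge0$ of its hyperplanes are near $(a,b)$. For every $M$,*
$$\Big|\int_Kg\psi_{ab}\Big|\le CQ^r\int_{K'}|g|\,w_{ab}+C\rho^M\|g\|_{L^1(K)}.$$

*Proof.* Write $R\varphi(\alpha,\beta)=\int\varphi(v,\alpha\cdot v+\beta)\,dv$ for the Radon transform. Let $h=(-d/du)^rh_0$, where $\hat h_0$ has the same support as $\hat h$. Put $\varphi_0=\chi(v)h_0(u)$. Then
$$\Phi(\alpha,\beta):=R\varphi_0(\alpha,\beta)=\frac1{2\pi}\int\hat h_0(\tau)\hat\chi(-\tau\alpha)e^{i\tau\beta}\,d\tau$$
is a Schwartz function. Give the graph $(a',b')$ the coordinates $(\alpha,\beta)=(a'-a,b'-b)/\rho$. Fix $t\in\mathbf R^{p-1}$ with $1/2\le|t|\le3/4$.

i. *A multiplier with no low frequencies.* There is a Schwartz function $\kappa$ with the following properties:

- $\kappa=1$ in a neighbourhood of the $Q$ numbers $\alpha_j\cdot t+\beta_j$ given by the near hyperplanes;
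- $\hat\kappa=0$ on $[-32,32]$;
- $\|\kappa^{(l)}\|_\infty\le C_lQ^l$ for all $l\ge0$.

For $Q=0$ take $\kappa=0$. Otherwise we use a contraction, as in Donoho and Stark (1989). Let $P$ be convolution with a fixed real Schwartz kernel whose Fourier transform is 1 on $[-32,32]$. Choose a cutoff $0\le\omega\le1$, equal to 1 near the $Q$ numbers, with $\|\omega^{(l)}\|_\infty\le C_lQ^l$ and with integral at most a small fixed constant. Then $y\mapsto\omega(1+Py)$ is a contraction of $L^1$ with ratio at most $1/2$. Its fixed point has $\|y\|_1\le C$, so each derivative of $Py$ is bounded by a constant. The function $\kappa=y-Py$ has the three properties.

ii. *Moving the test function.* Define
$$\varphi_t(v,u)=\frac1{4\pi^2}\iint\chi\Big(t+\big(1+\tfrac\zeta\tau\big)(v-t)\Big)\Big|1+\frac\zeta\tau\Big|^{p-1}\hat h_0(\tau)\hat\kappa(\zeta)\,e^{i(\tau+\zeta)u}\,d\tau\,d\zeta .$$
The substitution $v'=t+(1+\zeta/\tau)(v-t)$ gives $(\tau+\zeta)v=\tau v'+\zeta t$. Therefore
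$$R\varphi_t(\alpha,\beta)=\Phi(\alpha,\beta)\,\kappa(\alpha\cdot t+\beta).\tag{1}$$
The integrand vanishes unless $|v-t|\le4/|\zeta|\le1/8$. Thus $\varphi_t$ is supported in $3/8\le|v|\le7/8$.

Split $\kappa$ into dyadic pieces $\kappa_j$ of frequency about $2^j\ge32$. They satisfy $\|\kappa_j\|_\infty\le C_l\min\{1,(Q2^{-j})^l\}$ for every $l$. Let $\partial^e$ be any derivative of order $e$ in $(v,u)$. For fixed $v$, the contribution of $\kappa_j$ to $\partial^e\varphi_t$ has the form
$$\iint s_j(\tau,\zeta)\,\hat\kappa_j(\zeta)\,e^{i(\tau+\zeta)u}\,d\tau\,d\zeta .$$
Here $s_j$ is supported where $1\le|\tau|\le2$ and $|\zeta|\asymp2^j$. It vanishes unless $|v-t|\le C2^{-j}$, and
$$|\partial_\tau^i\partial_\zeta^{i'}s_j|\le C2^{j(p-1+e-i')}.$$
The contribution is $\int\check s_j(u,u-u')\kappa_j(u')\,du'$, up to a constant. Integration by parts bounds the $L^1$ norm of $\check s_j(u,\cdot)$ by $C2^{j(p-1+e)}(1+|u|)^{-M}$. Hence
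$$|\partial^e\varphi_t(v,u)|\le C(1+|u|)^{-M}\sum_j2^{j(p-1+e)}\|\kappa_j\|_\infty\mathbf 1_{|v-t|\le C2^{-j}}.$$
In particular, $|\partial^e\varphi_t|\le CQ^{p+e}(1+|u|)^{-M}$. Taking $e=r$ and $l=r+1$, we also get
$$|\partial_u^r\varphi_t(v,u)|\le W(v-t)(1+|u|)^{-3},\qquad\int W\le CQ^r,\tag{2}$$
where $W$ does not depend on $t$.

iii. *The network cannot tell the two test functions apart.* Put
$$\Theta(x)=(\varphi_0-\varphi_t)\Big(v,\frac{u-a\cdot v-b}\rho\Big),\qquad\psi^*=(-\rho\partial_u)^r\Theta .$$
Multiply $\Theta$ by a fixed cutoff in $u-a\cdot v-b$, supported in $(-1,1)$ and equal to 1 near 0. Apply $(-\rho\partial_u)^r$ to the product and call the result $\psi$. Then $\psi$ satisfies the hypotheses of Lemma 1. Since $Q\le\rho^{-p-2}$, every Schwartz seminorm of $\psi-\psi^*$ is smaller than any power of $\rho$.

Integration by parts and (1) give
$$F_{\psi^*}(u-a'\cdot v-b')=\rho^r\,\Phi(\alpha,\beta)\big(1-\kappa(\alpha\cdot t+\beta)\big).\tag{3}$$
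Also $F_{\psi^*}(-\ell)=(-1)^rF_{\psi^*}(\ell)$.

Let $\Xi(\ell)$ be a fixed smooth cutoff in $\rho^\delta(\alpha,\beta)$, equal to 1 for $|(\alpha,\beta)|\le\rho^{-\delta}/2$ and supported in $|(\alpha,\beta)|<\rho^{-\delta}$. By (3), $\Xi F_{\psi^*}$ vanishes near every $\pm\ell_j$. Thus Lemma 1 applies to
$$\Psi=F_\psi-\Xi F_{\psi^*}=F_{\psi-\psi^*}+(1-\Xi)F_{\psi^*}.$$

Consider the compact set of unit affine functions with a zero in $\overline B_4$. On it, both terms on the right have $C^r$ norm smaller than any power of $\rho$. For the first, this follows from the seminorm bounds. For the second, each differentiation costs at most a factor $C(1+Q)\rho^{-1}(1+|(\alpha,\beta)|)^2$. Meanwhile $\Phi$ and its derivatives decay faster than any power, and $|(\alpha,\beta)|\ge\rho^{-\delta}/2$. Vertical hyperplanes are covered by continuity.

It follows that $|\int_Kg\psi^*|\le C\rho^M\|g\|_{L^1(K)}$. The part of $\psi^*$ coming from $\varphi_0$ is $\psi_{ab}$. By (2),
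$$\Big|\int_Kg\psi_{ab}\Big|\le\int_{K'}|g(x)|\,W(v-t)\,w_{ab}(x)\,dx+C\rho^M\|g\|_{L^1(K)}.$$
Averaging over $t$ completes the proof. ∎

**Proof of Theorem 1.** For the third bound, take $f\in U$ equal to $cu^{k+1}$ on $K$. On almost every vertical segment of $K$, there is an interval of length $c/n$ on which $\partial_u^mAf$ is a polynomial of degree less than $r$. Since $\partial_u^mf$ is a fixed nonzero multiple of $u^r$, the error is at least $cn^{-r}$. We turn to the other two bounds.

i. *A random family of functions.* Choose a nonzero $\beta\ge0$ in $C_c^\infty((-1/2,1/2)^p)$, with support so small that $\hat\beta$ has no zero in $B_3$. Let
$$Y=\rho\mathbf Z^p\cap\{|v|\le1/7,\ |u|\le3\},\qquad T=\sqrt{4p\log(1/\rho)}.$$
For $\xi\in\mathbf R^Y$, let $\bar\xi$ be $\xi$ with each coordinate clipped to $[-T,T]$. For a small constant $c_1$, the function
$$f_\xi=c_1T^{-1}\rho^s\sum_{y\in Y}\bar\xi_y\,\beta\Big(\frac{x-y}\rho\Big)$$
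belongs to $U$. Put $\beta_y=(\partial_u^m\beta)((x-y)/\rho)$ and
$$G(\xi)=c_1^{-1}T\rho^{m-s}\,\partial_u^mAf_\xi\in\mathcal G_{Cn},\qquad E(\xi)=G(\xi)-\sum_y\bar\xi_y\beta_y .$$
Given a small constant $\eta>0$, choose $\rho$ so that $c_1^{-1}T\rho^{m-s}\varepsilon=\eta$. Then $\|E(\xi)\|_\infty\le\eta$, and $1/\rho$ equals $N$ up to logarithmic factors. We may assume $n\le\rho^{-p-1}$, since otherwise there is nothing to prove.

The map $G$ is $C\Lambda$-Lipschitz from $\ell^\infty$ to $L^\infty(K)$. As a Lipschitz map into the Hilbert space $L^2(K)$, it is differentiable almost everywhere. Testing the derivative on all vectors of signs gives
$$\sum_y|\partial_yG(\xi)(x)|\le C\Lambda\quad\text{for almost all }\xi,x.\tag{4}$$

ii. *Directions attached to slabs.* Define $\sigma_{ab}>0$ and a Euclidean unit vector $e_{ab}\in\mathbf R^Y$ by $\sigma_{ab}e_{ab}(y)=\int\beta_y\psi_{ab}$. We claim that
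$$\sigma_{ab}|e_{ab}(y)|\le C\rho^pw_{ab}(y),\qquad\sigma_{ab}^2\ge c\rho^{p+1}.\tag{5}$$
Indeed,
$$\rho^{-p}\int\beta_y\psi_{ab}=\chi(v_y)\,H_a\Big(\frac{u_y-a\cdot v_y-b}\rho\Big)+O(\rho)\,w_{ab}(y),$$
where $H_a(t)=\int\partial_u^m\beta(v,u)\,h(t+u-a\cdot v)\,dv\,du$. This gives the first bound. The spectrum of $H_a$ lies in $[-2,2]$, so $\sum_{i\in\mathbf Z}H_a(t+i)^2=\int H_a^2$. This integral is bounded below by the choice of $\beta$. Summing over the vertical columns of $Y$, whose missing ends are negligible, gives the second bound.

We also have
$$\iint\Big|\int_KE\psi_{ab}\Big|^2da\,db\le C\rho^{p+1}\|E\|^2_{L^2(K)}.\tag{6}$$
To see this, extend $E$ by zero and apply Plancherel's theorem in $b$. The integrand becomes a constant times $\rho^2|\hat h(\rho\tau)|^2|\widehat{\chi E}(-\tau a,\tau)|^2$. The substitution $a\mapsto-\tau a$ contributes $|\tau|^{1-p}\le\rho^{p-1}$.

iii. *Resampling one direction.* Take $(a,b)$ uniform on $\{|a|,|b|\le1\}$, and independently a standard Gaussian vector $\xi$. Write $e=e_{ab}$ and $z=\langle\xi,e\rangle$. Let $z'$ be another independent standard Gaussian variable, and put $\xi'=\xi+(z'-z)e$. Then $\xi'$ is also standard Gaussian and independent of $(a,b)$.

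Put $Q=C_2n\rho^{p(1-\delta)}$, and let $\mathcal E$ be the event that all of the following hold:

- $|z|,|z'|\le2$ and $|z-z'|\ge1$.
- No coordinate of $\xi$ or $\xi'$ is clipped.
- Both $|\int_KE(\xi)\psi_{ab}|$ and $|\int_KE(\xi')\psi_{ab}|$ are at most $\sigma_{ab}/4$.
- Both $G(\xi)$ and $G(\xi')$ have a representation in $\mathcal G_{Cn}$ with at most $Q/2$ hyperplanes near $(a,b)$.

The last condition is measurable, since the triples $(a,b,g)$ admitting such a representation form a σ-compact subset of $\mathbf R^p\times L^1(K)$.

The first condition has a fixed positive probability. The second fails with probability $o(1)$. The third fails with probability at most $C\eta^2$, by (5) and (6). The fourth fails with probability at most $C/C_2$, by Markov's inequality. We can therefore fix $\eta$ and $C_2$, independently of $\Lambda$, so that $\mathbf P(\mathcal E)\ge c$.

On $\mathcal E$, the difference $g=G(\xi)-G(\xi')$ satisfies $|\int_Kg\psi_{ab}|\ge\sigma_{ab}/2$ and $\|g\|_{L^1(K)}\le CT$. Apply Lemma 2 with $M=p+1$. Its remainder is negligible by (5), so
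$$\sigma_{ab}\le C\lfloor Q\rfloor^r\int_{K'}|g|\,w_{ab}\qquad\text{on }\mathcal E.\tag{7}$$
In particular $Q\ge1$, which gives the first bound of the theorem. This step used only the measurability of $G$. For an arbitrary method, we may replace $G$ by a piecewise constant map built from a fine net of $[-T,T]^Y$, at the cost of doubling $\eta$.

iv. *Adding the traces.* On $\mathcal E$, $g$ is the integral of $\partial_eG$ along a segment on which the coordinate $z$ stays in $[-2,2]$. The Gaussian density is bounded below there. Multiply (7) by $\sigma_{ab}$, take expectations, and use (5):
$$c\rho^{p+1}\le Q^r\rho^p\ \mathbf E\int_{K'}\sum_y|\partial_yG(\xi)(x)|\,w_{ab}(x)\,w_{ab}(y)\,dx .$$
For $x\in K'$ and $y\in Y$ we have $|v_x-v_y|\ge1/10$. Use $a\cdot v_x+b$ and $a\cdot v_y+b$ as two of the variables of integration. This gives
$$\mathbf E_{a,b}\,w_{ab}(x)w_{ab}(y)\le C\rho^2,$$
an overlap estimate of the kind used by Córdoba (1977). Since $(a,b)$ is independent of $\xi$, (4) yields $\rho^{p+1}\le CQ^r\Lambda\rho^{p+2}$. Hence
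$$n\ge c\,\rho^{-p(1-\delta)}(\Lambda\rho)^{-1/r}.$$
As $\delta$ is arbitrary, the second bound follows. ∎

### A.2. The Construction

The next lemma combines two known devices: random sampling of a zonotope (Bourgain, Lindenstrauss, & Milman, 1989) and Gaussian smoothing (see Nesterov & Spokoiny, 2017).

LEMMA 3. *Let $X_j$, $j\in J$, be vectors of $\mathbf R^I$ with $\|X_j\|_\infty\le\alpha$. Suppose that each coordinate is nonzero for at most $W$ of them. For every $Z\ge1$ there are a set $J'\subset J$ with $|J'|\le3|J|/Z$, and a map $z$ from $[-1,1]^J$ to the span of $\{X_j:j\in J'\}$, such that $e(t)=\sum_jt_jX_j-z(t)$ satisfies*
$$\|e(t)\|_\infty\le\Delta,\qquad\|e(t)-e(t')\|_\infty\le\Delta|t-t'|_2,$$
*where $\Delta=C\alpha(\sqrt{WZ}+Z)\log^{3/2}(2|I||J|)$.*

*Proof.* Let $\delta_j$ be independent Bernoulli variables of mean $1/Z$, and let $\epsilon_j$ be independent random signs. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991), followed by Bernstein's inequality, give
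$$\mathbf E\sup_{|\omega|_1\le1}\sum_j(1-Z\delta_j)|\langle\omega,X_j\rangle|\le4Z\,\mathbf E\Big\|\sum_j\epsilon_j\delta_jX_j\Big\|_\infty\le C\alpha(\sqrt{WZ}+Z)\log(2|I|).$$
Call the last quantity $\Delta_0$. By Markov's inequality, there is an outcome for which the supremum is at most $3\Delta_0$ and the set $J'=\{j:\delta_j=1\}$ has at most $3|J|/Z$ elements.

Let $V$ be the corresponding span. If $\omega$ annihilates $V$, then $\sum_j|\langle\omega,X_j\rangle|\le3\Delta_0|\omega|_1$. By duality,
$$\operatorname{dist}_\infty\Big(\sum_j t_jX_j,\,V\Big)\le3\Delta_0|t|_\infty\qquad(t\in\mathbf R^J).$$
Let $z_0(t)$ be the nearest point of $V$ for a strictly convex norm within a factor 2 of the maximum norm. It depends continuously on $t$, and its error $e_0(t)$ has maximum norm at most $6\Delta_0|t|_\infty$.

Set $z(t)=\mathbf Ez_0(t+\xi)$, with $\xi$ standard Gaussian. Then $z(t)\in V$ and $e(t)=\mathbf Ee_0(t+\xi)$. The derivative of $e$ in a direction $w$ is $\mathbf E[e_0(t+\xi)\langle\xi,w\rangle]$. Both assertions follow from the Cauchy–Schwarz inequality and the bound $\mathbf E|t+\xi|_\infty^2\le C\log(2|J|)$. ∎

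Let $\phi$ be the cardinal B-spline of a fixed order $M\ge k+3$. For an integer $D\ge2$, let $J$ be the set of $(\mu,b)\in\mathbf Z^{p-1}\times\mathbf Z$ with $|\mu|_\infty\le2D$ and $|b|\le CD$. We take $C$ large enough that $J$ contains all those functions
$$\phi_{\mu b}(x)=\phi(Du-\mu\cdot v-b),\qquad|\mu|_\infty\le2D,$$
which do not vanish on $K$. Then $|J|\le CD^p$, and each point lies in at most $CD^{p-1}$ of their supports. The next lemma is a discrete ridgelet expansion (compare Petrushev, 1998; Candès, 1999).

LEMMA 4. *Let $H,L$ be positive integers and $D=2HL$. Let $F$ be a real $2\pi$-periodic trigonometric polynomial whose frequencies $(\xi',\tau)$ satisfy $H\le|\tau|<2H$ and $|\xi'|_\infty\le|\tau|$. There is $c\in\mathbf R^J$, depending linearly on $F$, such that*
$$|c|_2\le C\sqrt D\,\|F\|_2,\qquad\Big\|F-\sum_jc_j\phi_j\Big\|_m\le CD^{m+p}L^{-M}\|F\|_2 .$$

*Proof.* Write $F=\sum_\tau F_\tau(v)e^{i\tau u}$. Let $\omega$ be a smooth cutoff equal to 1 on $[-1,1]^{p-1}$ and supported in $(-2,2)^{p-1}$. Expand $\omega(v/L)F_\tau(v)$ in a Fourier series of period $2\pi D/|\tau|\in(2\pi L,4\pi L]$. On $K$ this gives
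$$F=\sum_{\tau,\mu}c_{\tau\mu}\,e^{i(\tau/D)(Du-\mu\cdot v)},\qquad\sum_{\tau,\mu}|c_{\tau\mu}|^2\le C\|F\|_2^2 .$$
If $|\mu|_\infty>2D$, then $L|\xi'+\tau\mu/D|_\infty\ge|\mu|_\infty/4$. The rapid decay of $\hat\omega$ therefore lets us discard these terms within the stated error.

For $\theta=\tau/D$ we have $|\theta|\le1/L$. Poisson's formula gives
$$\sum_be^{i\theta b}\phi(t-b)=\sum_l\hat\phi(\theta+2\pi l)\,e^{i(\theta+2\pi l)t}.$$
Here $|\hat\phi(\theta)|\ge c$, and $|\hat\phi(\theta+2\pi l)|\le C|\theta/l|^M$ for $l\ne0$. Put
$$c_{\mu b}=\operatorname{Re}\sum_\tau c_{\tau\mu}\,e^{i\tau b/D}/\hat\phi(\tau/D).$$
The remaining error is at most $CD^mL^{-M}\sum|c_{\tau\mu}|$, which is within the stated bound by Cauchy–Schwarz. Finally, the sampling inequality for trigonometric polynomials at spacing $1/D$ gives $\sum_b|c_{\mu b}|^2\le CD\sum_\tau|c_{\tau\mu}|^2$. ∎

Call a function $\ell_+^k$, with $\ell$ affine, a *truncated power*.

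LEMMA 5. *Let $q$ be a power of 2. There is a map $B$ from $\{c\in\mathbf R^J:|c|_2\le\sqrt D\}$ to the linear combinations of at most $CqD^p\log D$ truncated powers, such that $\mathcal R(c)=\sum_jc_j\phi_j-B(c)$ satisfies*
$$\|\mathcal R(c)\|_m\le\Gamma,\qquad\|\mathcal R(c)-\mathcal R(c')\|_m\le\Gamma D^{(p-1)/2}|c-c'|_2,$$
*where $\Gamma=CD^mq^{-r}\log^{5/2}(Dq)$.*

*Proof.* Let $\phi^{[l]}$ be a spline quasi-interpolant of $\phi$, of degree $k$, with simple knots at spacing $(q2^l)^{-1}$ (DeVore & Lorentz, 1993). It is supported in a fixed interval and is a combination of $Cq2^l$ truncated powers. The derivatives of $\phi-\phi^{[l]}$ of order at most $m$ are $O((q2^l)^{-r})$.

Define $\phi_j^{[l]}$ from $\phi^{[l]}$ as $\phi_j$ was defined from $\phi$, and put $d_{jl}=\phi_j^{[l+1]}-\phi_j^{[l]}$. Let $l_1$ be the least integer with $2^{l_1}\ge D^{p-1}$. Then
$$\sum_jc_j\phi_j=\sum_jc_j\phi_j^{[0]}+\sum_{l<l_1}\sum_jc_jd_{jl}+\sum_jc_j\big(\phi_j-\phi_j^{[l_1]}\big).$$
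We keep the first sum, which uses $CqD^p$ truncated powers. We discard the last. It is linear in $c$, and by Cauchy–Schwarz its norm is at most $CD^mq^{-r}D^{-(p-1)/2}|c|_2$. This is within both required bounds.

Fix $l<l_1$. The hyperplanes of the functions $d_{jl}$ cut $K$ into at most $(Dq)^C$ cells. In each cell choose boundedly many points that determine the maximum of any polynomial of degree at most $k$ up to a constant factor. Points that nearly maximize an interpolation determinant will do. On the span of the $d_{jl}$, the norm $\|\cdot\|_m$ is then equivalent to the maximum of $(Dq)^C$ point values of derivatives.

Apply Lemma 3 to these vectors of values, with
$$\alpha=CD^m(q2^l)^{-r},\qquad W=CD^{p-1},\qquad Z=2^l .$$
Call the resulting maps $z_l$ and $e_l$, and put $\theta_l=2^{l/2}D^{-(p-1)/2}$. Since $r\ge1$ and $Z\le D^{p-1}$, the constant of that lemma satisfies
$$\Delta_l\le CD^mq^{-r}\theta_l^{-1}\log^{3/2}(Dq).$$
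Let $t_j$ be $c_j/\theta_l$ clipped to $[-1,1]$. Replace $\sum_jc_jd_{jl}$ by
$$\sum_j(c_j-\theta_lt_j)\,d_{jl}+\theta_lz_l(t).$$
The first sum has at most $D/\theta_l^2=D^p2^{-l}$ nonzero terms. The second involves at most $CD^p2^{-l}$ of the $d_{jl}$. Together they use $CqD^p$ truncated powers.

The error of this replacement is $\theta_le_l(t)$. Its norm is at most $C\theta_l\Delta_l$. Clipping is a contraction, so its Lipschitz constant in $c$ is at most $C\Delta_l$. Sum over the $O(\log D)$ levels, using $\theta_l^{-1}\le D^{(p-1)/2}$. ∎

**Proof of Theorem 2.** We first reduce to truncated powers. At a suitable break point $t_0$, and for small $\lambda>0$, we have almost everywhere on $K$
$$S(t_0+\lambda\ell)=P(\lambda\ell)+P_1(\lambda\ell)\mathbf 1_{\ell>0},$$
where $\deg P\le k$ and $\deg P_1=k$. A combination of $k+1$ values of $\lambda$ isolates $\ell_+^k$, up to a polynomial of degree at most $k$. Such polynomials are represented by boundedly many neurons, using a piece of $S$ of degree exactly $k$. It is therefore enough to count truncated powers.

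Multiply $f$ by a fixed cutoff equal to 1 on $B_1$ and supported in $B_2$, and extend it $2\pi$-periodically. Let $N_1$ be an integer of order $N$. Let $Vf$ be the discrete de la Vallée Poussin mean on a grid with $4N_1$ points per axis. This operator is bounded in the uniform norm, reproduces trigonometric polynomials of coordinate degree at most $N_1$, and has values of coordinate degree at most $2N_1$. The inequalities of Jackson and Bernstein give
$$\|Vf\|_m\le C_0\|f\|_{C^m},\qquad\|f-Vf\|_m\le CN_1^{m-s}\quad(f\in U).$$
Choose $N_1$ so that the last bound is at most $\varepsilon/2$, and set $\Lambda_0=2C_0+2$.

Group the nonzero frequencies of $Vf$ by the dyadic size $H\le2N_1$ of their largest coordinate, and by the first index at which it occurs. This gives $O(\log N)$ blocks $F$ to which Lemma 4 applies, after a permutation of coordinates. Jackson's inequality and orthogonality give
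$$\|F\|_2\le CH^{-m}\|f\|_{C^m},\qquad\|F\|_2\le CH^{-s}\quad(f\in U).\tag{8}$$

Take $L=\lceil N^\delta\rceil$. Take $M$ so large that the remainders in Lemma 4, summed over all blocks, are at most $CN^{-s-1}\|f\|_{C^0}$. These remainders are linear in $f$.

Let $n_0\ge(4N_1L)^p$ be a budget of size polynomial in $N$. For each block put $D=2HL$, and choose a power of two $q$ with $n_0/2<qD^p\le n_0$. By (8), the coefficients $c$ of the block lie in the domain of Lemma 5 after division by $CH^{-s}$. Apply that lemma and scale back. Let $Af$ be the sum of the results and the constant term of $Vf$.

The method uses at most $Cn_0\log^2N$ neurons. Below, $C_1$ is an exponent independent of $\delta$, and logarithms are absorbed into powers of $L$. The errors from Lemma 5 add up to at most
$$CL^{C_1}\sum_HH^{m-s}\Big(\frac{H^p}{n_0}\Big)^r\le CL^{C_1+1}n_0^{-r}\max\{1,\ \varepsilon N^{pr}\}.\tag{9}$$

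Now $Af$ is $Vf$ minus these errors and the linear remainders. Rescaling does not change the Lipschitz constant in Lemma 5. By Lemma 4 and the first inequality of (8), applied to $f-f'$, the sensitivity is at most
$$C_0+1+CL^{C_1}\sum_HH^{p/2}\Big(\frac{H^p}{n_0}\Big)^r\le\frac{\Lambda_0}2+CL^{C_1}N^{p/2}\Big(\frac{N^p}{n_0}\Big)^r.\tag{10}$$
Take
$$n_0=CL^{C_1+p+1}\max\Big\{N^p,\ N^p\Big(\frac{N^{p/2}}\Lambda\Big)^{1/r},\ \varepsilon^{-1/r}\Big\}.$$
Then (9) is at most $\varepsilon/4$, and (10) is at most $\Lambda$. The total error is at most $\varepsilon$. Since $\delta$ is arbitrary, the theorem follows. ∎

**Proof of Theorems 3 and 4.** Let $p=2$ and $\Lambda=\Lambda_0n^\lambda$. Up to factors $n^{o(1)}$, Theorems 1 and 2 show that the following conditions are both necessary and sufficient:
$$N\le n^{1/2},\qquad N\le n^{(r+\lambda)/(2r+1)},\qquad\varepsilon\ge n^{-r}.$$
Since $\varepsilon=N^{-(s-m)}$, this proves Theorem 3.

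For Theorem 4, the assumption $s-m\le pr$ gives $\varepsilon^{-1/r}\le N^p$. Theorem 2 with $\Lambda=\Lambda_0\sqrt n$ therefore allows $N=n^{1/p-o(1)}$. The first bound of Theorem 1 shows that no method has a better exponent. For such $N$, the second bound forces $\Lambda\ge n^{1/p-o(1)}$. ∎
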